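# A Short Proof of Last-iterate Convergence for Symmetric $2\times2$ Games Under the Exponential Weights Dynamic

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Wang, Acharya, Lakshmikanthan, Ziani and Muthukumar on the last-iterate convergence of exponential weights in symmetric, general-sum $2\times2$ games. The proof covers all four parts of the theorem, with the same step sizes and explicit rates. Its main step is a dichotomy: in a game with an interior equilibrium, either play locks onto a strict equilibrium or the log-odds remain bounded. On a bounded orbit, each difficult case follows from one application of the mean value theorem. The proof also yields an exponential rate in every case of the theorem but one, where the rate is exactly of order $1/t$.

## 1 Introduction

When two agents learn by playing a game repeatedly, one would like their strategies, and not only their time averages, to approach a Nash equilibrium (NE). The exponential weights dynamic with a constant step size can fail this test. It moves away from interior equilibria of zero-sum games [3], and it can be chaotic in small congestion games [4].

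Wang et al. [1] proved that the dynamic does converge in every non-degenerate symmetric $2\times2$ game, with a step-size restriction in only two cases. The difficulty is that the players may repeatedly overshoot the mixed equilibrium. Their proof sorts the rounds according to whether zero, one or two players overshoot, and it analyzes these events separately for coordination and anti-coordination games. We show that overshoots need not be tracked at all.

**Our contributions:**

- Section 3 states the theorem of [1] in a slightly stronger form, and Appendices A–D prove it in full using only one-variable calculus. One lemma gives all the explicit rates of [1]. A second, with a two-line proof, lets us treat coordination and anti-coordination games together. A telescoping sum handles the games with a continuum of equilibria. The argument supplies a rate in every case, which addresses a question raised in [1].
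- Section 4 applies the same approach to players with different step sizes, a second question raised in [1]. The main proof does not depend on this section.

Section 5 compares the argument with the earlier proofs and identifies the ideas taken from them.

## 2 Preliminaries

**Two-player-two-action symmetric games:** We follow the notation of [1]. Each player has actions $\theta_1,\theta_2$ and receives $u(\theta_m,\theta_n)$ for playing $\theta_m$ against $\theta_n$. Put
$$\epsilon_n=u(\theta_1,\theta_n)-u(\theta_2,\theta_n)\quad(n=1,2),\qquad \Gamma=|\epsilon_1|+|\epsilon_2|.$$
Thus $\epsilon_n$ is the advantage of $\theta_1$ over $\theta_2$ when the opponent plays $\theta_n$. Throughout, $j$ denotes the opponent of player $i$.

**Landscape of Nash equilibria:** A pair of mixed strategies is a NE if each is a best response to the other. A pure NE is *strict* if both best responses are unique. The equilibria that we need can be read off from the signs of $\epsilon_1,\epsilon_2$. In Table 1, $p_{\rm SE}=(|\epsilon_2|/\Gamma,\,|\epsilon_1|/\Gamma)$ and $p$ is an arbitrary mixed strategy.

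| Game | Strict NE | Other NE |
|---|---|---|
| $\epsilon_1,\epsilon_2<0$ | $(\theta_2,\theta_2)$ | none |
| $\epsilon_1,\epsilon_2>0$ | $(\theta_1,\theta_1)$ | none |
| $\epsilon_1<0<\epsilon_2$ | $(\theta_1,\theta_2),\ (\theta_2,\theta_1)$ | $(p_{\rm SE},p_{\rm SE})$ |
| $\epsilon_1>0>\epsilon_2$ | $(\theta_1,\theta_1),\ (\theta_2,\theta_2)$ | $(p_{\rm SE},p_{\rm SE})$ |
| $\epsilon_1=0>\epsilon_2$ | $(\theta_2,\theta_2)$ | $(\theta_1,\theta_1)$ |
| $\epsilon_1=0<\epsilon_2$ | none | $(\theta_1,p),\ (p,\theta_1)$ |

*Table 1: Nash equilibria.*

Exchanging the names of the actions replaces $(\epsilon_1,\epsilon_2)$ by $(-\epsilon_2,-\epsilon_1)$. The case $\epsilon_2=0$ therefore reduces to the case $\epsilon_1=0$.

## 3 Last-iterate Convergence of Exponential Weights

Let $p_i^{(t)}=(p_{i,1}^{(t)},p_{i,2}^{(t)})$ be the strategy of player $i$ in round $t\ge1$. Exponential weights with step size $\eta>0$ is the simultaneous update
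$$p_{i,m}^{(t+1)}\ \propto\ p_{i,m}^{(t)}\exp\Big(\eta\sum_{n=1}^2p_{j,n}^{(t)}\,u(\theta_m,\theta_n)\Big).$$
In terms of the odds $r_i^{(t)}=p_{i,1}^{(t)}/p_{i,2}^{(t)}$, it reads
$$r_i^{(t+1)}=r_i^{(t)}\exp\big(\eta\Delta_j^{(t)}\big),\qquad\text{where }\ \Delta_j^{(t)}=p_{j,1}^{(t)}\epsilon_1+p_{j,2}^{(t)}\epsilon_2. \tag{1}$$

**Assumption 1.** We have $\Gamma>0$, and neither initial strategy is pure.

Wang et al. also assume that $\Delta_1^{(1)}$ and $\Delta_2^{(1)}$ are non-zero, which we do not need. Note that if $\epsilon_1\ne\epsilon_2$, then $\Delta_1^{(1)}=\Delta_2^{(1)}$ holds exactly when the initial strategies are identical.

### 3.1 Main result: convergence of the last iterate

Convergence is *exponential* if the distance to the limit is at most $Ke^{-\lambda t}$. As in [1], the constants $K,\lambda>0$ may depend on the game, the step size and the initialization. In the statements below, Assumption 1 is in force, and $\eta>0$ is arbitrary unless a bound is given.

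We begin with games that have a strictly dominant action.

**Theorem 1 (Part I).** *The dynamic converges exponentially to $(\theta_2,\theta_2)$ if $\epsilon_1,\epsilon_2<0$, and to $(\theta_1,\theta_1)$ if $\epsilon_1,\epsilon_2>0$.*

The next two parts concern anti-coordination and coordination games.

**Theorem 1 (Part II).** *Let $\epsilon_1<0<\epsilon_2$.*

- *(a) If $\Delta_1^{(1)}\ne\Delta_2^{(1)}$, whatever their signs, the dynamic converges exponentially to a pure NE. The limit is $(\theta_1,\theta_2)$ if $p_{1,1}^{(1)}>p_{2,1}^{(1)}$, and $(\theta_2,\theta_1)$ otherwise.*
- *(b) If $\Delta_1^{(1)}=\Delta_2^{(1)}$ and $\eta<8/\Gamma$, it converges exponentially to $(p_{\rm SE},p_{\rm SE})$.*

**Theorem 1 (Part III).** *Let $\epsilon_1>0>\epsilon_2$.*

- *(a) The dynamic converges exponentially to $(\theta_1,\theta_1)$ if $\Delta_1^{(1)},\Delta_2^{(1)}>0$, and to $(\theta_2,\theta_2)$ if $\Delta_1^{(1)},\Delta_2^{(1)}<0$.*
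- *(b) If $\Delta_1^{(1)}\Delta_2^{(1)}\le0$ and $\eta<8/\Gamma$, it converges exponentially to one of these two pure NE or to $(p_{\rm SE},p_{\rm SE})$.*

The last part covers the boundary case.

**Theorem 1 (Part IV).** *Let $\epsilon_1=0$.*

- *(a) If $\epsilon_2<0$, the dynamic converges exponentially to $(\theta_2,\theta_2)$.*
- *(b) If $\epsilon_2>0$ and $\Delta_1^{(1)}=\Delta_2^{(1)}$, it converges to $(\theta_1,\theta_1)$, with $p_{i,2}^{(t)}\sim1/(\eta\epsilon_2t)$.*
- *(c) If $\epsilon_2>0$ and $\Delta_1^{(1)}\ne\Delta_2^{(1)}$, it converges exponentially to a mixed NE. The player who starts with more weight on $\theta_1$ converges to $\theta_1$, and the other to $(\alpha,1-\alpha)$ for some $\alpha\in(0,1)$.*

Table 2 matches these statements to the ten cases r1–r10 in [1, Table 3].

| Cases in [1] | Part | Result in [1] | Result here |
|---|---|---|---|
| r1, r2, r3, r6, r8 | I, II(a), III(a), IV(a) | explicit exponential rate | same rate |
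| r4, r5, r7 | II(a), II(b), III(b) | convergence | exponential rate |
| r9 | IV(b) | convergence | rate $\Theta(1/t)$ |
| r10 | IV(c) | convergence; $\alpha\in(0,1)$ in some examples | exponential rate; $\alpha\in(0,1)$ always |

*Table 2: Comparison with [1]. The step-size conditions agree in every case.*

### 3.2 Proof sketch of Theorem 1

Call a round *locked* if each player has a unique best response to the other's current strategy, and these two responses form a strict NE. After a locked round, both players move steadily toward that equilibrium (Lemma 1). In the first row of Table 2, round 1 is already locked.

**Parts II and III:** Measure each player's log-odds from the mixed equilibrium. Until a round is locked, neither player's step points away from zero. A step may overshoot zero, but only by its own length, which is at most $\eta\Gamma$. Hence the orbit stays bounded (Lemma 2).

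On a bounded set, the slope of the update function is bounded away from zero. In Part II, a non-zero gap between the players therefore grows geometrically, which forces a locked round. In Part III, the gap shrinks geometrically while the mixed equilibrium lies between the players. For identical players in Part II, the distance to the mixed equilibrium shrinks in the same way.

**Part IV:** When $\epsilon_2>0$, both log-odds increase. Each step of the trailing player is bounded by a constant times the decrease in the reciprocal of the gap. These steps therefore have a finite sum.

## 4 Application to unequal step sizes

The locking lemma does not require a common step size. This leads to the following extension, proved in Appendix E.

**Proposition 1.** *Let Assumption 1 hold, and let player $i$ use step size $\eta_i>0$. If $\epsilon_1\epsilon_2\ge0$ or $\sqrt{\eta_1\eta_2}<8/\Gamma$, the dynamic converges to a NE.*

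## 5 Related work

**The original proof:** The only earlier proof of all four parts that we know of is that of Wang et al. [1]. We take from it the log-odds coordinates and the mean value identity (3) for the gap.

For same-sign initialization in Part II, they bound the log-odds at rounds where both players change sign, and use this bound to count those rounds. Two monotone convergence arguments then exclude orbits that stop changing sign. Rounds where a player lands exactly on $p_{\rm SE}$ are treated separately. Part III needs a second classification of rounds, with its own corner cases and two ranges of step sizes.

Lemma 2 holds in every round up to locking and in both classes of games, so it replaces all of these steps. It also provides a uniform contraction factor in Part II(b). There, [1] appeals to Banach's theorem for a map whose derivative tends to $1$ at infinity.

**Two-strategy congestion games:** Chotibut, Falniowski, Misiurewicz and Piliouras [2] study maps $F_{a,b}$ that coincide with the dynamic of Part II for $a=\eta\Gamma$ and $b=\epsilon_2/\Gamma$. Their Theorem 4.6 identifies the limit in Part II(a). An exponential rate is implicit in their linearization at the pure equilibria.

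Our plan for that case is theirs: an absorbing region, a trapping region, and repulsion from the diagonal. They obtain the trapping region by compactness. They obtain repulsion from a time-average estimate and a bound on products of transversal eigenvalues along diagonal orbits, and then conclude with a summability argument. Here, trapping and repulsion each take one inequality, and the same trap also serves Parts II(b) and III.

**Convergence results for related dynamics:** Lemma 1 is an instance of a familiar principle. Strict equilibria are absorbing for fictitious play [6], and they attract exponential weights locally at an exponential rate [5]. For guarantees on mirror descent in general potential games, see [7]. Conditions on the product of the step sizes, like the one in Proposition 1, appear in the work of Hadiji and Sachs [8] on optimistic exponential weights.

## 6 Discussion

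The argument for Parts II and III uses little about exponential weights. It needs a bounded update function with a zero and a continuous, non-vanishing derivative. The condition $\eta<8/\Gamma$ serves only to keep that derivative below $2$ in absolute value.

We have not tried to optimize this threshold for each game. In Part II(b), convergence is known in the range $\eta<2\Gamma/|\epsilon_1\epsilon_2|$, as recalled in [9, Section 5]. Our argument relies on each strategy being a single real number, and it does not address games with more than two actions.

## References

[1] G. Wang, K. Acharya, L. Lakshmikanthan, J. Ziani and V. Muthukumar. Last-iterate convergence for symmetric, general-sum, $2\times2$ games under the exponential weights dynamic. *ALT*, PMLR 313, 2026. arXiv:2502.08063 (whose numbering we use).

[2] T. Chotibut, F. Falniowski, M. Misiurewicz and G. Piliouras. Family of chaotic maps from game theory. *Dynamical Systems* 36, 2021. arXiv:1807.06831 (whose numbering we use).

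[3] J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. *EC*, 2018.

[4] G. Palaiopanos, I. Panageas and G. Piliouras. Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. *NeurIPS*, 2017.

[5] J. Cohen, A. Héliou and P. Mertikopoulos. Exponentially fast convergence to (strict) equilibrium via hedging. arXiv:1607.08863, 2016.

[6] D. Fudenberg and D. K. Levine. *The Theory of Learning in Games*, Chapter 2. MIT Press, 1998.

[7] I. Anagnostides, I. Panageas, G. Farina and T. Sandholm. On last-iterate convergence beyond zero-sum games. *ICML*, 2022.

[8] H. Hadiji and S. Sachs. Stability and convergence of optimistic exponential weights with asymmetric step sizes in bimatrix games. arXiv:2607.07517, 2026.

[9] J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz and G. Piliouras. Natural invariant measures for chaotic game dynamics: finding order in chaos. arXiv:2607.21805, 2026.

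## A Notation and preliminaries for proofs

Put $r^*=|\epsilon_2/\epsilon_1|$ if $\epsilon_1\epsilon_2<0$, and $r^*=1$ otherwise. Define
$$x_t=\ln\frac{r_1^{(t)}}{r^*},\qquad y_t=\ln\frac{r_2^{(t)}}{r^*},\qquad g(z)=\eta\,\frac{\epsilon_1r^*e^z+\epsilon_2}{1+r^*e^z}.$$
The probabilities are Lipschitz functions of $x_t$ and $y_t$. Since $g(x_t)=\eta\Delta_1^{(t)}$ and $g(y_t)=\eta\Delta_2^{(t)}$, the update (1) becomes
$$x_{t+1}=x_t+g(y_t),\qquad y_{t+1}=y_t+g(x_t). \tag{2}$$
We have
$$|g|\le\eta\Gamma,\qquad g'(z)=\eta(\epsilon_1-\epsilon_2)\frac{r^*e^z}{(1+r^*e^z)^2},\qquad |g'|\le L:=\frac{\eta\Gamma}{4}.$$
By (2) and the mean value theorem, the gap $w_t=x_t-y_t$ satisfies
$$w_{t+1}=\big(1-g'(\xi_t)\big)\,w_t\qquad\text{for some }\xi_t\text{ between }x_t\text{ and }y_t. \tag{3}$$

**Lemma 1 (Locking).** *Suppose that round $s$ is locked at $(\theta_{m_1},\theta_{m_2})$. That is, for each player $i$, the action $\theta_{m_i}$ is the unique best response both to $p_j^{(s)}$ and to $\theta_{m_j}$. Then for all $k\ge0$,*
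$$1-p_{i,m_i}^{(s+k)}\le\frac{1-p_{i,m_i}^{(s)}}{p_{i,m_i}^{(s)}}\,e^{-\eta\delta_ik},\qquad\text{where }\ \delta_i=\min\big\{|\Delta_j^{(s)}|,\,|\epsilon_{m_j}|\big\}>0.$$

*Proof.* The advantage of $\theta_{m_i}$ over player $i$'s other action is an affine function of the opponent's weight on $\theta_{m_j}$. It equals $|\Delta_j^{(s)}|$ at weight $p_{j,m_j}^{(s)}$ and $|\epsilon_{m_j}|$ at weight $1$, so it is at least $\delta_i$ in between.

Suppose both weights $p_{1,m_1},p_{2,m_2}$ are at least their values in round $s$. Then (1) multiplies player $i$'s odds against $\theta_{m_i}$ by at most $e^{-\eta\delta_i}$, so both weights increase. By induction this happens in every round from $s$ on. The bound follows because $1-p\le(1-p)/p$. ∎

## B Proof of Theorem 1 (Part I)

One action is the unique best response to every strategy: $\theta_2$ if $\epsilon_1,\epsilon_2<0$, and $\theta_1$ if $\epsilon_1,\epsilon_2>0$. So round 1 is locked, and Lemma 1 applies. ∎

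**Explicit constants.** For $\epsilon_1,\epsilon_2<0$, Lemma 1 reads $p_{i,1}^{(t+1)}\le r_i^{(1)}e^{-\eta\delta_it}$. Here $\delta_i=|\Delta_j^{(1)}|$ if $|\epsilon_1|<|\epsilon_2|$, and $\delta_i=|\epsilon_2|$ otherwise. In cases r3, r6 and r8, treated below, round 1 is again locked, and $\epsilon_1\epsilon_2\le0$ gives $\delta_i=|\Delta_j^{(1)}|$. These are the bounds derived in [1, Appendices D–G].

## C Proof of Theorem 1 (Parts II and III)

Here $g(0)=0$, the point $0$ represents $p_{\rm SE}$, and $g'$ has the sign of $\epsilon_1$ everywhere. Hence $g(z)$ has the sign of $\epsilon_1z$.

Let $\tau$ be the first round with $\epsilon_1x_ty_t>0$, or equivalently $\epsilon_1\Delta_1^{(t)}\Delta_2^{(t)}>0$. Set $\tau=\infty$ if there is no such round. In such a round the players have unique best responses, which differ in Part II and agree in Part III. By Table 1 the round is locked. So **if $\tau<\infty$, Lemma 1 gives exponential convergence to a strict NE.**

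**Lemma 2 (Confinement).** *In every round $t\le\tau$, we have $|x_t|,|y_t|\le M:=\max\{|x_1|,|y_1|,\eta\Gamma\}$.*

*Proof.* For $t<\tau$ we have $x_tg(y_t)\le0$, since this product has the sign of $\epsilon_1x_ty_t$. Therefore $|x_{t+1}|=|x_t+g(y_t)|\le\max\{|x_t|,\eta\Gamma\}$, and likewise for $y_{t+1}$. ∎

Let $\mu>0$ be the minimum of $|g'|$ on $[-M,M]$. If $\eta<8/\Gamma$, then $L<2$, and so
$$\big|1-|g'(z)|\big|\le\rho:=\max\{1-\mu,\ L-1\}<1\qquad\text{for }|z|\le M. \tag{4}$$

**Part II(a).** Here $g'<0$ and $w_1\ne0$. By (3) and Lemma 2,
$$(1+\mu)^{t-1}|w_1|\le|w_t|\le2M\qquad\text{in every round }t\le\tau.$$
Hence $\tau<\infty$. By (3) the gap never changes sign, so the limit is $(\theta_1,\theta_2)$ if $w_1>0$ and $(\theta_2,\theta_1)$ if $w_1<0$.

**Part II(b).** Here $x_t=y_t$ for all $t$ and $\epsilon_1<0$, so $\tau=\infty$. The mean value theorem gives $x_{t+1}=(1+g'(\zeta_t))x_t$ for some $\zeta_t$ between $0$ and $x_t$. Since $g'<0$, Lemma 2 and (4) give $|x_t|\le\rho^{t-1}|x_1|$.

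**Part III(a).** Here $\tau=1$. The common best response is $\theta_1$ if both $\Delta_i^{(1)}$ are positive, and $\theta_2$ if both are negative.

**Part III(b).** We may assume $\tau=\infty$, so that $x_ty_t\le0$ for all $t$. Since $g'>0$, Lemma 2, (3) and (4) give
$$|x_t|+|y_t|=|w_t|\le\rho^{t-1}|w_1|.\qquad∎$$

## D Proof of Theorem 1 (Part IV)

**Part IV(a).** Both $\Delta_j^{(1)}=p_{j,2}^{(1)}\epsilon_2$ and $\epsilon_2$ are negative. So round 1 is locked at $(\theta_2,\theta_2)$, and Lemma 1 applies.

In the other two cases, $g(z)=\eta\epsilon_2/(1+e^z)$ is positive and decreasing. In particular, $x_t$ and $y_t$ increase.

**Part IV(b).** Here $x_t=y_t$. A finite limit would be a zero of $g$, so $x_t\to\infty$. The common odds $r_t=e^{x_t}$ then satisfy
$$r_{t+1}-r_t=r_t\big(e^{\eta\epsilon_2/(1+r_t)}-1\big)\longrightarrow\eta\epsilon_2.$$
Hence $r_t\sim\eta\epsilon_2t$, and $p_{i,2}^{(t)}=1/(1+r_t)\sim1/(\eta\epsilon_2t)$.

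**Part IV(c).** Exchanging the players if necessary, assume $w_1>0$. By (3), $0<w_t\le w_{t+1}\le(1+L)w_t$. Put $q=p_{2,1}^{(1)}>0$. Since $y_t\ge y_1$,
$$w_{t+1}-w_t=g(y_t)-g(x_t)=g(x_t)\,\frac{e^{y_t}}{1+e^{y_t}}\,\big(e^{w_t}-1\big)\ \ge\ (y_{t+1}-y_t)\,\frac{q\,w_t^2}{2}.$$
Dividing by $w_tw_{t+1}\le(1+L)w_t^2$ gives
$$\frac1{w_t}-\frac1{w_{t+1}}\ \ge\ \frac{q}{2(1+L)}\,(y_{t+1}-y_t).$$
The left side sums to at most $1/w_1$, so $y_t$ increases to a finite limit $y_\infty$.

It follows from (2) that $x_{t+1}\ge x_1+t\,g(y_\infty)$. Therefore both
$$p_{1,2}^{(t)}\le e^{-x_t}\qquad\text{and}\qquad y_\infty-y_t=\sum_{s\ge t}g(x_s)\le\eta\epsilon_2\sum_{s\ge t}e^{-x_s}$$
decay exponentially. The limit is $(\theta_1,(\alpha,1-\alpha))$ with $\alpha=1/(1+e^{-y_\infty})\in(0,1)$, which is a NE by Table 1. This completes the proof of Theorem 1. ∎

## E Proof of Proposition 1

The update is now $x_{t+1}=x_t+\eta_1\Delta_2^{(t)}$ and $y_{t+1}=y_t+\eta_2\Delta_1^{(t)}$. Lemma 1 and its proof hold with $\eta_i$ in place of $\eta$, so we may assume that no round is locked. Up to renaming the actions, two cases remain.

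**Case $\epsilon_1=0<\epsilon_2$.** Both $x_t$ and $y_t$ increase, so the strategies converge. If both sequences had finite limits, their increments would have positive limits, which is impossible. Hence some player converges to $\theta_1$, and the limit is a NE by Table 1.

**Case $\epsilon_1\epsilon_2<0$.** As in Appendix C, the absence of locked rounds gives $P_t:=\operatorname{sign}(\epsilon_1)\,x_ty_t\le0$ for all $t$. The function $g/\eta$ does not depend on the step size, vanishes at $0$, and is $(\Gamma/4)$-Lipschitz. Therefore
$$\operatorname{sign}(\epsilon_1)\,x_t\Delta_1^{(t)}=|x_t|\,|\Delta_1^{(t)}|\ge\frac4\Gamma\big(\Delta_1^{(t)}\big)^2,$$
and likewise for $y_t$ and $\Delta_2^{(t)}$. Put $S_t=\eta_2(\Delta_1^{(t)})^2+\eta_1(\Delta_2^{(t)})^2$. Expanding $x_{t+1}y_{t+1}$ and using the AM–GM inequality, we obtain
$$P_{t+1}-P_t\ \ge\ \frac4\Gamma S_t-\eta_1\eta_2\big|\Delta_1^{(t)}\Delta_2^{(t)}\big|\ \ge\ \Big(\frac4\Gamma-\frac{\sqrt{\eta_1\eta_2}}2\Big)S_t.$$
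The coefficient is positive and $P_t\le0$, so $\sum_tS_t<\infty$. Hence both $\Delta_i^{(t)}$ tend to $0$, which means that both strategies converge to $p_{\rm SE}$. ∎
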